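# Fourier Coefficients of a Band-Limited Nonlinearity under an Unknown Input Density Bounded from Below

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Hammerstein system whose nonlinearity is a trigonometric polynomial of degree $q$, bounded by one, is driven by an independent, identically distributed input. The input density is unknown and is assumed only to be at least $\delta$, where $0<\delta<1/2\pi$. We ask how large $q$ may be if a Fourier coefficient of the nonlinearity is to be recovered from $n$ observations. Suppose that the linear subsystem is stable, with a nonzero direct term, and that the output noise is Gaussian with positive variance. For large $n$ and all $q\ge n$, the minimax root mean square error at a fixed nonzero frequency is shown to lie between $c\,n^{-Cn/q}$ and $C\,n^{-cn/q}$. Uniformly consistent identification is therefore possible exactly when $q=o(n\log n)$, and a polynomial rate exactly when $q=O(n)$. The upper bound is attained by an explicit algorithm and needs only finite noise variance. The lower bound uses densities with tall peaks and priors built by successive corrections at growing scales.**

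***Index Terms*—Hammerstein system, random sampling, aliasing, trigonometric polynomials, spacings, minimax lower bounds.**

## I. Introduction

Sampling at random points is a classical remedy for aliasing; see Shapiro and Silverman [14]. If the density of the points is known and bounded away from zero, each Fourier coefficient of a bounded function can be estimated at the rate $n^{-1/2}$, however fast the function oscillates. In system identification the points are values of the input signal, and their density is usually unknown. Greblicki and Pawlak [5] dispensed with it by sorting the inputs and weighting each output by the adjacent spacing. They required of the density only a positive lower bound.

In this paper we ask how much of the freedom from aliasing survives under that assumption. We take the characteristic to be a bounded trigonometric polynomial of degree $q$. This is the finite-order model of [9] discussed in [5], but we let $q$ exceed the number $n$ of observations. Counting parameters suggests that the limit is $q\approx n$, and the spacings estimate does fail when $q/n\to\infty$.

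The true limit is $n\log n$. For a stable system with a nonzero direct term and Gaussian noise, and for $q\ge n$, we show that the minimax error at a fixed nonzero frequency is $n^{-\Theta(n/q)}$, up to constant factors. Undersampling by any fixed factor thus still permits a polynomial rate. The algorithm that attains it combines local interpolation polynomials with signed weights.

The lower bound is the harder result. The usual proofs of such bounds place independent perturbations in disjoint cells. A band-limited perturbation cannot be confined to a cell, and its tail is visible at the observations in other cells. We cancel the tails one scale at a time. This is possible because correcting the priors on an interval of length $d$ costs a factor exponential in $\sqrt d$, whereas band-limited tails can decay faster than that.

Order statistics algorithms for block-oriented systems are treated in [5], [6]. Integrals of a regression function under an unknown design density have been studied by Lewbel and Schennach [11] and by Holzmann and Meister [7]. The latter also show that the parametric rate fails when no smoothness is assumed. For related functionals over Hölder classes, see [1], [13]. Recovery of an entire trigonometric polynomial from random samples, which requires more samples than coefficients, is examined in [2].

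The logarithmic gain has its origin in the problem of unseen species; see [4], [12], [16]. The closest results concern discrete variables with $q$ values. Wu and Yang [17] found the error $\exp\{-\Theta(\sqrt{n\log q/q})\}$ for the normalized support size, in the range $q/\log q\lesssim n\lesssim q\log q$. Zeng *et al.* [18] proved that $q=o(n\log n)$ is necessary for estimating a treatment effect. From this literature we take signed extrapolation of Poisson counts, and from [10], [17] the duality between polynomial approximation and indistinguishable priors. In the discrete problems distinct categories do not interact, and the exponent in [17] differs from ours. To our knowledge, neither the threshold nor the rate has been obtained for band-limited functions.

## II. Preliminaries

The cascade system is

$$Y_t=\sum_{j=0}^\infty g_j\,m(U_{t-j})+Z_t. \tag{1}$$

The inputs $U_t$ are independent, with a common density $f$ on $[-\pi,\pi]$ satisfying

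$$f(u)\ge\delta,\qquad 0<\delta<1/2\pi. \tag{2}$$

The noise is white, independent of the input, and has mean zero and variance $\sigma^2<\infty$. By stability we mean

$$\sum_j j|g_j|<\infty, \tag{3}$$

which covers the state-space systems of [5]. We write $G=\sum_j|g_j|$. The characteristic $m$ belongs to the class $\mathcal T_q$ of real trigonometric polynomials of degree at most $q$ with $|m|\le1$.

Put $\lambda_t=m(U_t)-Em(U_t)$ and $\xi_t=\sum_{j\ge1}g_j\lambda_{t-j}$. Then

$$Y_t=\mu(U_t)+\xi_t+Z_t,\qquad \mu=g_0m+\beta,$$

where $\beta$ is a constant and $|\mu|\le G$. As in [5], we estimate

$$c_k=\frac1{2\pi}\int_{-\pi}^{\pi}\mu(u)e^{-iku}\,du$$

from $(U_1,Y_1),\dots,(U_n,Y_n)$. For a given linear subsystem and noise law, define

$$R_k(n,q)=\inf_{\hat c}\ \sup_{f,\,m}\ \big(E|\hat c-c_k|^2\big)^{1/2},$$

where $f$ satisfies (2), $m\in\mathcal T_q$, and $\hat c$ is any estimate. Outside the appendices, $c$ and $C$ denote positive constants that may depend on $\delta$, $\{g_j\}$, $\sigma$ and, in lower bounds, on $k$.

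The first lemma is a variant of [5, Lemma 2].

*Lemma 1:* Let $w_t=w(U_t;U_1,\dots,U_N)$, where $w$ is symmetric in its last $N$ arguments and $|w|\le A$. Then

$$E\Big|\sum_{t=1}^Nw_t(\xi_t+Z_t)\Big|^2\le CNA^2.$$

*Proof:* The white noise contributes at most $N\sigma^2A^2$. By Minkowski's inequality, it suffices to show that $E|\sum_tw_t\lambda_{t-j}|^2\le CNA^2$ uniformly in $j\ge1$. We may assume $N>4$.

In the expanded square, at most $3N$ terms have $s-t\in\{0,\pm j\}$, and each is at most $4A^2$ in modulus. Any other term $E\,w_s\bar w_t\lambda_{s-j}\lambda_{t-j}$ vanishes if $\min(s,t)\le j$. Otherwise, by symmetry, $\lambda_{s-j}\lambda_{t-j}$ may be replaced in it by

$$\frac{(\sum'\lambda_l)^2-\sum'\lambda_l^2}{(N-2)(N-3)},$$

where $\sum'$ runs over $\{1,\dots,N\}\setminus\{s,t\}$. The term is therefore at most $2A^2/(N-3)$ in modulus. □

*Remark 1:* If $f$ is known, Lemma 1 shows that $(2\pi n)^{-1}\sum_tY_te^{-ikU_t}/f(U_t)$ has error $O(n^{-1/2})$, uniformly in $q$.

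*Remark 2:* The spacings estimate of [5] is

$$\hat c_k=\frac1{2\pi}\sum_{j=1}^nY_{[j]}\int_{U_{(j-1)}}^{U_{(j)}}e^{-iku}\,du,$$

where $U_{(0)}=-\pi$ and $Y_{[j]}$ is paired with the $j$th smallest input. Consider the memoryless system $Y_t=m(U_t)+Z_t$. The proof of [5, Theorem 1], with Lipschitz constant $q$, bounds the error by $C(n^{-1/2}+q/n)$.

For $q/n\to\infty$ the estimate is inconsistent. Take $m(u)=\cos qu$ and $f(u)=(1+\vartheta\cos qu)/2\pi$, where $\vartheta=1-2\pi\delta$. The first input to the right of $u$ has subdensity $nf(v)(1-\int_u^vf)^{n-1}$, and $(\cos qv-\vartheta/2)f(v)$ has a primitive of size $O(1/q)$. Integration by parts gives $E\hat c_0=\vartheta/2+O(1/n+n/q)$, although $c_0=0$.

Let $\mathcal L_N$ be the Laguerre polynomial of degree $N$, with $\mathcal L_N(0)=1$. The following facts are classical [15, (5.1.16), (7.21.3), Theorem 7.31.2]. Laguerre and Bessel functions play a related role in [12].

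*Lemma 2:* For $x>0$ we have $|\mathcal L_N(x)|\le e^{x/2}$. If $N$ is Poisson with mean $\lambda>0$, then

$$|E\mathcal L_N(x)|=|J_0(2\sqrt{x\lambda})|\le(x\lambda)^{-1/4}.$$

Thus $\mathcal L_N(x)$ can stand in for the indicator of an empty cell. It equals one when $N=0$, but its mean can be small even when the cell is usually empty.

## III. Identification Algorithm

Let $q\ge n$, and set

$$x=\frac{82\cdot20^4\,q}{\delta n},\qquad r=\Big\lfloor\frac{\log n}{8x}\Big\rfloor.$$

Draw an independent Poisson variable $N$ with mean $n/2$. If $r=0$ or $N>n$, the estimate is zero. Otherwise, keep the first $N$ observations.

Divide $[-\pi,\pi)$ into $M=\lceil40\pi q/r\rceil$ equal blocks. Divide each block into $2r$ equal cells, and denote every second cell by $I_1,\dots,I_r$. Let $N_j$ be the number of inputs in $I_j$, and put $a_j=\mathcal L_{N_j}(x)$. For $u$ in the block, and with $0/0=0$, define

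$$\check\mu(u)=\sum_{j=1}^r\frac{1-a_j}{N_j}\sum_{t:\,U_t\in I_j}Y_t\prod_{l\ne j}\Bigg[a_l+\frac{1-a_l}{N_l}\sum_{s:\,U_s\in I_l}\frac{u-U_s}{U_t-U_s}\Bigg]. \tag{4}$$

The estimate of $c_k$ is

$$\check c_k=\frac1{2\pi}\int_{-\pi}^{\pi}\check\mu(u)e^{-iku}\,du. \tag{5}$$

Expanding the products in (4) gives the equivalent form

$$\check\mu(u)=\sum_{S\subset\{1,\dots,r\}}\ \prod_{j\in S}(1-a_j)\prod_{j\notin S}a_j\ \ \bar p_S(u). \tag{6}$$

Here $\bar p_S$ is the Lagrange polynomial through one observation from each $I_j$, $j\in S$, averaged over all such choices. It is taken as zero if $S$, or one of those cells, is empty.

## IV. Convergence Rate

*Theorem 1:* Let (2) and (3) hold, and let $m\in\mathcal T_q$, where $q\ge n\ge2$. Then, for every integer $k$,

$$\big(E|\check c_k-c_k|^2\big)^{1/2}\le C\,n^{-cn/q}.$$

*Remark 3:* The algorithm uses $\delta$ and $q$, but no knowledge of the linear subsystem or the noise. Averaging over $N$ removes the randomization without increasing the error.

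*Proof of Theorem 1:* We prove the bound $C(e^{-r}+n^{-1/4})$, which suffices because $q\ge n$. It is trivial for $r=0$. Since $P(N>n)$ is exponentially small, we may argue as if $N$ observations were always available. The inputs then form a Poisson process with intensity $nf/2$.

Each ratio $(u-U_s)/(U_t-U_s)$ in (4) is at most $2r/|j-l|$ in modulus, and

$$\prod_{l\ne j}\frac{2r}{|j-l|}=\frac{(2r)^{j-1}}{(j-1)!}\,\frac{(2r)^{r-j}}{(r-j)!}\le e^{4r}.$$

By Lemma 2, the absolute coefficients of the outputs in (4) therefore sum to at most

$$r(3e^{x/2})^re^{4r}\le e^{xr}\le n^{1/8}. \tag{7}$$

Hence $\check c_k=\sum_tw_tY_t$ with $|w_t|\le n^{1/8}/M$, and $M\ge n/\log n$. Lemma 1, applied conditionally on $N$, shows that $\xi_t+Z_t$ contributes $O(n^{-1/2})$ to the mean square error.

Now replace $Y_t$ by $\mu(U_t)$. The blocks contribute independent terms to (5), so by (7) the variance is at most $G^2n^{1/4}/M=O(n^{-1/2})$.

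It remains to bound the bias. Each cell has length at least $1/(41q)$, so $EN_j\ge\delta n/(82q)$. By Lemma 2, $\psi_j=Ea_j$ satisfies $|\psi_j|\le1/20$. The counts are independent and, given the counts, the inputs in $I_j$ have density proportional to $f$ on $I_j$. Thus (6) yields

$$E\check\mu(u)=\sum_S\prod_{j\in S}(1-\psi_j)\prod_{j\notin S}\psi_j\ Ep_S(u),$$

where $p_S$ interpolates $\mu$ at independent random points of the cells $I_j$, $j\in S$. The coefficients in this sum add up to one.

A block has length at most $r/(20q)$, and $|\mu^{(s)}|\le Gq^s$ by Bernstein's inequality. The Lagrange remainder formula gives, for $|S|=s\ge0$,

$$|p_S(u)-\mu(u)|\le G\,\frac{(r/20)^s}{s!}\le Ge^r20^{-s}.$$

Consequently,

$$|E\check\mu(u)-\mu(u)|\le Ge^r\Big(\frac{21}{400}+\frac1{20}\Big)^r\le Ge^{-r}.\qquad\square$$

## V. Lower Bound

*Theorem 2:* Let (2) and (3) hold, let $g_0\ne0$, and let the noise be Gaussian with $\sigma>0$. Fix $k\ne0$. Then, for all sufficiently large $n$ and all $q\ge n$,

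$$R_k(n,q)\ge c\,n^{-Cn/q}.$$

For the memoryless system, the same holds for $k=0$.

Since $R_k(n,q)$ is nondecreasing in $q$, the two theorems give the following.

*Corollary 1:* Under the assumptions of Theorem 2, $R_k(n,q(n))\to0$ if and only if $q(n)=o(n\log n)$. Moreover, $R_k(n,q(n))=O(n^{-\alpha})$ for some $\alpha>0$ if and only if $q(n)=O(n)$.

The priors used in the proof are built on the real line. We write $\epsilon_x$ for the unit mass at $x$, $\|\cdot\|$ for the total variation norm, and $1_E$ for Lebesgue measure restricted to $E$. A *comb* is a positive measure $\nu$ with finite support, and $|\nu|$ is its mass. By $\mathsf P(\lambda)$ we denote the law of the Poisson process with finite intensity measure $\lambda$. Repeated points are allowed.

*Lemma 3:* There are absolute constants $C_0,\alpha_0>0$, with $\alpha_0\le1$ and $C_0\alpha_0\le1/100$, having the following property. Let $r,L$ be integers with $1\le r\le\alpha_0L$, and put $\rho=r^2/L$. Then there exist

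- an interval $W=[-d/2,d/2)$ with $1\le d\le4L^{5/4}$;
- a set $\mathcal Y\subset W$ whose points are at distance at least one from each other and from the ends of $W$;
- probability laws $P^0,P^1$ on pairs $(\nu,m)$, and a signed measure $\Psi$ on triples $(\nu,m,h)$, where $\nu$ is a comb in $W$ and $m,h$ are real continuous functions;

such that the following hold.

(i) The functions $m$ under $P^0,P^1$, and $m$ and $m+h$ under $\Psi$, have Fourier transforms supported in $[-8r,8r]$. They are bounded in modulus by $\sum_{y\in\mathcal Y}(1+(u-y)^2)^{-1}$.

(ii) Under $\Psi$, the function $h$ vanishes at the atoms of $\nu$, and $|h(u)|\le C_0e^{-L}(1+\operatorname{dist}(u,W))^{-2}$ for $u\notin W$.

(iii) We have

$$\Big\|\int\mathsf P(\rho1_W+\nu)\otimes\epsilon_m\,d(P^1-P^0)-\int\mathsf P(\nu)\otimes(\epsilon_{m+h}-\epsilon_m)\,d\Psi\Big\|\le e^{-L/2}.$$

(iv) For $\iota=0,1$ we have $\int|\nu|\,dP^\iota\le\rho d$. Also, $\int(1+|\nu|)^2\,d(P^0+P^1+|\Psi|)\le e^{L/100}$.

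(v) We have $\int\big(\int_{\mathbb R}m\big)\,d(P^1-P^0)\ge d\,e^{-C_0r}$.

The lemma is proved in Appendix B. By (ii) and (iii), switching from one prior to the other amounts to changing $m$ by functions that are negligible at every sample point. By (v), the switch still changes the integral of $m$.

*Proof of Theorem 2:* Put $L=\lceil10\log n\rceil$ and $r=\lceil3nL/q\rceil$. The characteristics $0$ and $n^{-1/2}\cos ku$ give data laws at Kullback–Leibler divergence at most $G^2/2\sigma^2$, so $R_k\ge cn^{-1/2}$. If $r>\alpha_0L$, then $q=O(n)$, and this already proves the theorem. We therefore assume $r\le\alpha_0L$ and apply Lemma 3.

*Step 1: The priors.* Let

$$T=\frac{2n}{\rho},\qquad a=\min\Big\{\frac1{2\pi(1+|k|)},\ \frac{1-2\pi\delta}2\Big\}.$$

Note that $2n/L\le T\le2nL$. Place $K=\lfloor aT/d\rfloor$ disjoint translates of $W$ in $[0,aT]$. Under hypothesis $\iota$, draw independent pairs $(\nu_l,m_l)$ from the corresponding translates of $P^\iota$, and set

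$$\lambda=\rho1_{[0,T)}+\sum_l\nu_l,\qquad \tilde m(u)=b_0\sum_{p\in\mathbb Z}\sum_lm_l(u+pT).$$

By (i), $|\tilde m|\le1$ for a suitable absolute constant $b_0>0$. The degree of $\tilde m$ is at most $8rT/2\pi\le3nL/r\le q$. After $[0,T)$ is rescaled to $[-\pi,\pi)$, we thus have $\tilde m\in\mathcal T_q$.

By (iv), $\sum_l|\nu_l|$ has mean at most $2an$ and variance $o(n^2)$. It is therefore at most $4an$ with probability tending to one. On that event, the uniform part of $\lambda/|\lambda|$ has density at least $1/(2\pi(1+2a))\ge\delta$ on $[-\pi,\pi)$.

*Step 2: Separation.* The $k$th Fourier coefficient of $\tilde m$ is

$$\frac{(-1)^kb_0}{T}\sum_l\int m_l(u)e^{-2\pi iku/T}\,du.$$

By (i), its variance is at most $CKd^2/T^2=O(n^{-0.9})$. Freezing each exponential at the midpoint of the corresponding translate changes the coefficient by $O((d+\log T)/T)=O(n^{-0.9})$. The frozen exponentials have real parts at least $1/2$.

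By (v), the means of the coefficient under the two hypotheses thus differ by at least $ce^{-C_0r}$. As $e^{-C_0r}\ge n^{-0.1}/2$, the standard deviations are negligible in comparison.

*Step 3: Indistinguishability.* Suppose that we observe a Poisson process with intensity $\lambda$ and, at each point $x$, the value $\tilde m(x)$ plus independent Gaussian noise of variance $s^2=\sigma^2/G^2$. Change $P^0$ into $P^1$ in one translate at a time.

By (iii), the resulting difference of laws may be replaced by the term containing $\Psi$, with error $e^{-L/2}$. In that term every sample point is an atom of $\nu$ or lies outside the translate. By (ii), the periodization of $h$ is $O(e^{-L})$ at all these points. Their expected number is at most $4n+|\nu|$. Using (iv), we find that the two laws of the observations differ in norm by at most

$$K\big(e^{-L/2}+Cn\,e^{L/100}e^{-L}\big)=o(1). \tag{8}$$

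*Step 4: Reduction to the system.* With probability tending to one, there are at least $n+\lceil n/2\rceil$ points. Take that many in random order and index them by $1-\lceil n/2\rceil\le t\le n$. Given $(\lambda,\tilde m)$, they are independent with law $\lambda/|\lambda|$.

Add to each point, modulo the period, an independent uniform variable on a short interval. The inputs now have a density, and it satisfies (2) on the event of Step 1. Since $|\tilde m'|\le q$ after rescaling, the interval can be taken so short that the attached values $V_t$ are within $o(1)$, in total variation, of noisy values of $\tilde m$ at the new points.

Let $\mathbf G$ be the matrix $(g_{t-l})$, with $1\le t\le n$, $1-\lceil n/2\rceil\le l\le n$, and $g_j=0$ for $j<0$. Its operator norm is at most $G$. Add to $\mathbf GV$ an independent centered Gaussian vector with covariance $\sigma^2I-s^2\mathbf G\mathbf G^{\mathsf T}$. This reproduces the outputs (1), except for omitted terms of Euclidean norm at most $\sqrt n\sum_{j>n/2}|g_j|$. By (3), this tends to zero, and so does its effect in total variation.

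An estimate whose worst-case error is a sufficiently small multiple of $e^{-C_0r}$ would, by Step 2, distinguish the hypotheses with both error probabilities below $1/4$. This contradicts (8). Hence $R_k\ge ce^{-C_0r}\ge c\,n^{-Cn/q}$. □

## VI. Other Systems

The parallel system of [5] is

$$Y_t=m(U_t)+\sum_{j\ge0}g_jU_{t-j}+Z_t,$$

with regression function $m(u)+g_0u+\beta$. Both theorems hold for the Fourier coefficients of this function, and the restriction $g_0\ne0$ is not needed.

For Theorem 1, the derivative of order $s$ is at most $Cq^s$, and Lemma 1 holds with $\lambda_t=U_t-EU_t$. For Theorem 2, take $s=\sigma$ in Step 3, and in Step 4 add to $V_t$ the truncated sum $\sum_jg_jU_{t-j}$. For $k\ne0$, the coefficient differs from that of $m$ by a known number.

## VII. Final Remarks

Under the assumptions of Theorem 2, ignorance of the input density restores an aliasing limit, and that limit is of order $n\log n$. We have determined the exponent of the error only up to constant factors. The constants in (4) were chosen for ease of proof and are too large for practical use.

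The lower bound relies on narrow peaks in the density, which (2) allows. It makes no claim about classes of densities with a common upper bound, or about noiseless observations.

## Appendix A

In both appendices, $C$ denotes absolute constants, $r$ and $L$ are positive integers, and $\rho=r^2/L$.

### A.1 Replacing a Uniform Intensity by Combs

Finite signed measures on finite point configurations form a commutative Banach algebra, with the product induced by superposition. Let $\Delta_x=\epsilon_{\{x\}}-\epsilon_\emptyset$. Then

$$\mathsf P(\lambda)=\exp\int\Delta_x\,\lambda(dx).$$

We use this formula to define $\mathsf P(\lambda)$ for signed $\lambda$ as well. For a comb with $N(\nu)$ atoms, put $\omega(\nu)=e^{N(\nu)}(1+L|\nu|)^2$.

*Lemma 4:* Let $E$ be a Borel set of length at most $d$, where $d\ge1$ and $r\sqrt d\le L$. For either sign there is a signed measure $\mathcal E$ on combs in $E$, of total signed mass one, such that

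$$\int\omega\,d|\mathcal E|\le e^{Cr\sqrt d},\qquad \Big\|\int\mathsf P(\nu)\,d\mathcal E-\mathsf P(\pm\rho1_E)\Big\|\le e^{Cr\sqrt d-L}.$$

*Proof:* We first construct, for $1\le l\le L$, a signed measure $\tau_l$ on $[0,1]$ that extracts the coefficient $p_l$ of $t^l$ from each polynomial $p$ of degree at most $L$, and satisfies

$$\int(1+L^2t)^2\,d|\tau_l|\le(CL^2/l^2)^l. \tag{A.1}$$

By the Hahn–Banach and Riesz theorems, it suffices to bound $|p_l|$ by the right-hand side when $|p(t)|\le(1+L^2t)^2$ on $[0,1]$.

The function $p(\sin^2z)e^{2iLz}(1-iLz)^{-4}$ is analytic and bounded in the upper half-plane. It is at most one in modulus on the real axis, and hence throughout. Since $p(\sin^2z)$ is even, $|p(\sin^2z)|\le e^{6L|z|}$ for all $z$. If $|t|=l^2/L^2$, then $|\arcsin\sqrt t|\le\pi l/2L$, so $|p(t)|\le e^{3\pi l}$. Cauchy's inequality gives the required bound.

Next, use the expansion

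$$\mathsf P(\pm\rho1_E)=\sum_{l\ge0}\frac{(\pm\rho)^l}{l!}\int_{E^l}\Delta_{x_1}\cdots\Delta_{x_l}\,dx \tag{A.2}$$

and the polarization identity

$$\Delta_{x_1}\cdots\Delta_{x_l}=\sum_{S\subset\{1,\dots,l\}}(-1)^{l-|S|}\frac{\Delta_S^l}{l!},\qquad\Delta_S=\sum_{j\in S}\Delta_{x_j}.$$

For $\nu_t=(tL/16l)\sum_{j\in S}\epsilon_{x_j}$ we have $\mathsf P(\nu_t)=\exp(tL\Delta_S/16l)$. The exponent has norm at most $L/8$ for $t\in[0,1]$. The Taylor remainder after degree $L$ is therefore at most $\sum_{j>L}(e/8)^j\le e^{-L}$. Hence

$$\Big\|\frac{\Delta_S^l}{l!}-\Big(\frac{16l}L\Big)^l\int\mathsf P(\nu_t)\,\tau_l(dt)\Big\|\le e^{-L}\Big(\frac{CL}l\Big)^l.$$

Make this replacement in the terms $1\le l\le L$ of (A.2), represent $l=0$ by the zero comb, and discard $l>L$. This defines $\mathcal E$. Its signed mass is one, because each $\tau_l$ annihilates constants.

As $\omega(\nu_t)\le e^l(1+L^2t)^2$, (A.1) gives

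$$\int\omega\,d|\mathcal E|\le\sum_{l\ge0}\frac{(C\rho dL)^l}{(l!)^2}\le e^{Cr\sqrt d}.$$

The replacement errors total at most $e^{-L}$ times the same series. The discarded terms total at most $e^{-L}e^{2e\rho d}$, and $\rho d\le r\sqrt d$. □

### A.2 Interpolation at Distant Points

Write $\operatorname{sinc}z=\sin z/z$. Following the classical construction of Ingham [8], let

$$w(z)=\prod_{l\ge1}\operatorname{sinc}^2(a_lz),$$

where $a_l$ is proportional to $l^{-1.05}$ and $\sum_l2a_l=1$. Then $w(0)=1$ and $w\ge0$ on the real line. From $|\operatorname{sinc}z|\le e^{|\operatorname{Im}z|}\min(1,1/|z|)$, by counting the indices with $a_l|z|\ge e$, we obtain

$$|w(z)|\le\exp\big(C+|\operatorname{Im}z|-|z|^{0.9}\big). \tag{A.3}$$

For an entire function $h$ and real $y$, define

$$\|h\|_{\theta,y}=\sup_{z\in\mathbb C}|h(z)|\exp\big(r\theta|z-y|^{0.9}-5r|\operatorname{Im}z|\big).$$

This norm is nondecreasing in $\theta$. If it is finite for some $\theta>0$, the Paley–Wiener theorem shows that the Fourier transform of $h$ is supported in $[-5r,5r]$. We call $h$ real if it is real on the real axis.

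Put $b=\lceil d^{0.7}\rceil$. A finite set is *$d$-sparse* if every interval $[lb,(l+1)b)$, $l\in\mathbb Z$, contains at most $rb$ of its points. The next lemma is a quantitative interpolation result in the spirit of Beurling [3]. It does not require the points to be separated.

*Lemma 5:* Let $d$ exceed a suitable absolute constant, let $1/2\le\theta\le1$, and let $X\subset[y-4d,y+4d]$ be $d$-sparse. Suppose that $h$ is real, $\|h\|_{\theta,y}\le1$, and $h(x)=0$ for all $x\in X$ with $|x-y|<d^{0.9}/4$. Then there is a real entire function $\varphi$ with $\varphi=h$ on $X$ and

$$\|\varphi\|_{\theta',y}\le e^{-rd^{0.75}},\qquad\theta'=\theta-d^{-0.05}.$$

*Proof:* Assign to the points $x\in X$ distinct points $x^*\in\mathbb Z/r$, each in the same interval $[lb,(l+1)b)$ as $x$. The function

$$B(z)=\sin(\pi rz)\prod_{x\in X}\frac{z-x}{z-x^*}$$

is entire and vanishes on $X$. Put $D=rb\log d$.

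If the interval containing $x$ is $l\ge2$ places away from the one containing $\operatorname{Re}z$, then

$$\big|\log|z-x|-\log|z-x^*|\big|\le1/(l-1).$$

These terms sum to at most $CD$. There are at most $3rb$ other points. For each of them, the left-hand side is at most $\log(1+b)$ when $|\operatorname{Im}z|\ge1$. Its average over real $z$ between two consecutive integers is at most $C\log d$.

It follows that $|B(z)|\ge e^{-CD}$ on the lines $\operatorname{Im}z=\pm1$. With the maximum principle in the strip between them, it also follows that

$$|B(z)|\le e^{CD+\pi r|\operatorname{Im}z|}\quad\text{for all }z. \tag{A.4}$$

The average of $\log|\sin\pi rv|$ between consecutive integers is $-\log2$. Each such interval therefore contains a point $v$ with $|B(v)|>e^{-CD}$. All zeros of $B$ are real, and the product formula for the sine gives $|B(v+it)|\ge|B(v)|$.

We can thus choose two rectangles, one on each side of $y$, on whose boundaries $|B|\ge e^{-CD}$. Their horizontal sides lie on $\operatorname{Im}z=\pm1$. Their inner sides are at distance between $d^{0.9}/8$ and $d^{0.9}/4$ from $y$, and their outer sides at distance between $4d+1$ and $5d$. Integrating over both boundaries, set

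$$\varphi(u)=\frac1{2\pi i}\oint\frac{h(z)}{B(z)}\,\frac{B(z)-B(u)}{z-u}\,w^r(u-z)\,dz.$$

This function is entire, and it is real by symmetry. At $u=x\in X$, Cauchy's formula gives $h(x)$ if $x$ is enclosed. Otherwise it gives zero, which again equals $h(x)$.

On the contour,

$$\theta|z-y|^{0.9}+|u-z|^{0.9}\ge\theta'|u-y|^{0.9}+d^{0.76}/8.$$

By (A.4), the divided difference of $B$ is at most $e^{CD+\pi r|\operatorname{Im}u|}$; for $|z-u|<1$ this follows from the maximum principle. The contour has length $O(d)$. Together with (A.3), these bounds give

$$\|\varphi\|_{\theta',y}\le\exp(CD-rd^{0.76}/8),$$

which proves the claim for large $d$. □

The choice of $\varphi$ can be made measurable: assign the $x^*$ in increasing order, and take the first admissible rationals, in a fixed enumeration, for the vertical sides.

### A.3 Band-Limited Dither

*Lemma 6:* There is a random real function $\zeta$, with Fourier transform supported in $[-8r,8r]$ and $|\zeta(u)|\le\frac12(1+u^2)^{-1}$, such that

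$$\|\operatorname{Law}(\zeta+\varphi)-\operatorname{Law}(\zeta)\|\le e^{Cr}(1+y^2)\|\varphi\|_{1/2,y}$$

for every real entire $\varphi$ and every real $y$.

*Proof:* Let $x_l=l/2r$ and $\chi(u)=\operatorname{sinc}(2\pi ru)\,w^r(u)$. With $V_l$ independent and uniform on $[-1,1]$, put

$$\zeta(u)=e^{-C_1r}\sum_{l\in\mathbb Z}\frac{V_l}{1+x_l^2}\,\chi(u-x_l).$$

By (A.3), the stated bound on $\zeta$ holds for a large absolute constant $C_1$.

We may assume that $\|\varphi\|_{1/2,y}$ is finite. The function $z\mapsto\varphi(z)w^r(u-z)$ then has exponential type at most $6r<2\pi r$. The sampling theorem, evaluated at $z=u$, gives $\varphi(u)=\sum_l\varphi(x_l)\chi(u-x_l)$. Adding $\varphi$ therefore shifts $V_l$ by $e^{C_1r}(1+x_l^2)\varphi(x_l)$. The change of law is at most the sum of the absolute shifts. □

## Appendix B

*Proof of Lemma 3:* Let $d_0$ be a large absolute constant. The constants $C$ below do not depend on it. Define

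$$d_{j+1}=2d_j+2d_j^{0.9},\qquad\theta_0=1,\qquad\theta_{j+1}=\theta_j-d_j^{-0.05}.$$

For large $d_0$ we have $2^jd_0\le d_j\le2^{j+1}d_0$ and $\theta_j\ge1/2$. We use only levels with $r\sqrt{d_j}\le L$.

The *window* $W_j=[-d_j/2,d_j/2)$ has level $j$. The window $W_{j+1}$ consists of two translates of it, $W'=[-d_j,0)$ and $W''=[0,d_j)$, and two margins. Iterating gives a binary tree of windows. Let $\mathcal Y_j$ be the set of the $2^{j+1}-1$ midpoints in the tree of $W_j$. These are at distance at least $d_0/2$ from each other and from the ends of $W_j$.

### B.1 Construction

Measures on pairs $(\nu,m)$ are convolved by adding both components. A measure on combs is regarded as a measure on pairs $(\nu,0)$. For a measure $\Psi$ on quadruples $(\nu,m,h,y)$, convolution acts on $(\nu,m)$ only. Define

$$\partial\Psi=\int(\epsilon_{(\nu,m+h)}-\epsilon_{(\nu,m)})\,d\Psi,\qquad \mathsf S(P)=\int\mathsf P(\nu)\otimes\epsilon_m\,dP,\qquad\mathsf U_E=\mathsf P(\rho1_E)\otimes\epsilon_0.$$

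The map $\mathsf S$ preserves convolution and does not increase norms.

We construct probability laws $P_j^0,P_j^1$ and signed measures $\Psi_j$, with combs in $W_j$, that satisfy two conditions:

(a) Property (i) holds with $\mathcal Y=\mathcal Y_j$.

(b) Under $\Psi_j$, the function $h$ vanishes at the atoms of $\nu$, and $\|h\|_{\theta_j,y}\le1-2^{-j-1}$. The point $y$ lies in $W_j$, at distance at least $d_j^{0.9}/4$ from its ends.

Afterwards we bound the defect

$$\mathsf e_j=\big\|\mathsf U_{W_j}*\mathsf S(P_j^1-P_j^0)-\mathsf S(\partial\Psi_j)\big\|.$$

*Level zero.* Take $h_0=e^{-Cr}w^r$, with $C$ so large that $\|h_0\|_{1,0}\le1/2$ and $h_0\le(1+u^2)^{-1}$. Since $w\ge1/2$ near zero, $\int h_0\ge e^{-Cr}$ for a larger $C$.

Let $\mathcal E$ be given by Lemma 4 for $W_0$ and the minus sign. Write the Jordan decomposition

$$(\epsilon_{(0,h_0)}-\epsilon_{(0,0)})*\mathcal E=\kappa^1-\kappa^0.$$

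Both parts have comb marginal $|\mathcal E|$. With $p=1/\int\omega\,d|\mathcal E|$, set

$$P_0^\iota=p\kappa^\iota+(1-p\|\mathcal E\|)\,\epsilon_{(0,0)},\qquad\Psi_0=p\,\epsilon_{(0,0,h_0,0)}.$$

Then (a) and (b) hold, and

$$e^{-Cr\sqrt{d_0}}\le p\le1,\qquad\int\omega\,dP_0^\iota\le2,\qquad\int L|\nu|\,dP_0^\iota\le1,\qquad\mathsf e_0\le e^{Cr\sqrt{d_0}-L}.$$

*From level $j$ to level $j+1$.* Write $d=d_j$. Single and double primes denote the level-$j$ objects translated to $W'$ and $W''$. Let $Q^\iota=P'^{\,\iota}*P''^{\,\iota}$, so that

$$Q^1-Q^0=(P'^{\,1}-P'^{\,0})*P''^{\,1}+(P''^{\,1}-P''^{\,0})*P'^{\,0}. \tag{B.1}$$

Apply Lemma 4 with the plus sign to $W_{j+1}\setminus W'$ and to $W_{j+1}\setminus W''$, obtaining $\mathcal E'$ and $\mathcal E''$. Apply it with the minus sign to $W_{j+1}$, obtaining $\mathcal E^-$. Put

$$\Gamma=\Psi'*P''^{\,1}*\mathcal E'+\Psi''*P'^{\,0}*\mathcal E''.$$

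In each summand, the added atoms lie outside the level-$j$ window containing $y$. Hence $h$ still vanishes at all atoms closer to $y$ than $d^{0.9}/4$.

If the set of atoms is $d$-sparse, replace $h$ by $h-\varphi$, with $\varphi$ from Lemma 5. Otherwise, replace $h$ by zero. Let $\Gamma^+$ be the image of $\Gamma$ under this replacement. Under $\Gamma^+$, the function $h$ vanishes at every atom.

We now adjust the priors to account for the replacement. Let $\mathcal D$ be the law of $(0,\zeta)$, with $\zeta$ from Lemma 6, and set

$$\Lambda=(\partial\Gamma^+-\partial\Gamma)*\mathcal D,\qquad\kappa=\Lambda*\mathcal E^-.$$

The signed mass of $\kappa$ is zero. Its Jordan decomposition $\kappa=\kappa^1-\kappa^0$ therefore has parts of equal mass $\eta_j$. Define

$$P_{j+1}^\iota=\frac{Q^\iota*\mathcal D+\kappa^\iota}{1+\eta_j},\qquad\Psi_{j+1}=\frac{\Gamma^+*\mathcal D}{1+\eta_j}. \tag{B.2}$$

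As $|y|\le d$, Lemma 5 gives $|\varphi(u)|\le\frac12(1+u^2)^{-1}$. Thus $\zeta$ and $\varphi$ together are covered by the term of the new midpoint $0$, and (a) persists. Condition (b) persists because $e^{-rd^{0.75}}\le2^{-j-2}$ and the new margins have length $d^{0.9}\ge d_{j+1}^{0.9}/4$.

### B.2 Size of the Combs

In this subsection all measures are replaced by their comb marginals. Put

$$\bar P=P_j^0+P_j^1,\qquad\Theta_j=\bar P+|\Psi_j|,\qquad\mathcal F=\epsilon_0+|\mathcal E'|+|\mathcal E''|+|\mathcal E^-|.$$

By construction, each of $\Theta_{j+1}$, $|\Gamma|$ and $|\Lambda|$ is dominated by

$$\Xi_j=3\,(\Theta_j'*\bar P''+\bar P'*\Theta_j'')*\mathcal F*\mathcal F. \tag{B.3}$$

Let $N_I$ denote the number of atoms in an interval $I$. We claim that

$$\int(1+L|\nu|)^2\,d\Xi_j\le e^{Cr\sqrt{d_j}}, \tag{B.4}$$

$$\int e^{N_I}\,d\Xi_j\le\exp\Big\{Cr\Big(\frac{|I|}{\sqrt{d_0}}+\sqrt{d_j}\Big)\Big\}. \tag{B.5}$$

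Since $\|\bar P\|=2$, Lemma 4 and (B.3) give $\|\Xi_j\|\le e^{Cr\sqrt{d_j}}\|\Theta_j\|$. Moreover, $\sum_{l\le j}\sqrt{d_l}\le C\sqrt{d_j}$. Iteration shows that the total masses of $\Theta_j$ and $\Xi_j$ are at most $e^{Cr\sqrt{d_j}}$.

Next, apply the inequality $(1+s+t)^2\le2(1+s)^2+2(1+t)^2$ to the two halves in (B.3), and submultiplicativity to the factors $\mathcal F$. This gives

$$\int(1+L|\nu|)^2\,d\Xi_j\le e^{Cr\sqrt{d_j}}\,\|\Theta_j\|\int(1+L|\nu|)^2\,d\Theta_j.$$

A second iteration proves (B.4).

Finally, (B.3) yields

$$\int e^{N_I}\,d\Xi_j\le e^{Cr\sqrt{d_j}}\int e^{N_I}\,d\Theta_j'\int e^{N_I}\,d\Theta_j''.$$

Iterate this down the tree, stopping at level zero or at a window disjoint from $I$. For such a disjoint window, the integral is just the total mass. Each visited window of level $l$ thus contributes a factor at most $e^{Cr\sqrt{d_l}}$.

Every visited window other than the root has a parent meeting $I$, and at most $|I|/d_l+2$ windows of level $l$ meet $I$. The logarithm of the product is therefore at most

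$$Cr\sum_{l\le j+1}\big(|I|/d_l+2\big)\sqrt{d_l},$$

which proves (B.5).

### B.3 Size of the Corrections

Again write $d=d_j$ and $b=\lceil d^{0.7}\rceil$. At most $d$ of the intervals $[lb,(l+1)b)$ meet $W_{j+1}$. By Markov's inequality and (B.5), the $|\Gamma|$-measure of the combs that are not $d$-sparse is at most

$$d\exp\big\{-rb+Cr\big(b/\sqrt{d_0}+\sqrt d\big)\big\}\le e^{-rb/2},$$

provided that $d_0$ is large. On the sparse combs we use Lemmas 5 and 6. Altogether,

$$\|\Lambda\|\le2e^{-rb/2}+\|\Gamma\|\,e^{Cr}(1+d^2)\,e^{-rd^{0.75}}\le e^{-rd^{0.7}/3}.$$

The Cauchy–Schwarz inequality, (B.4) and Lemma 4 now give

$$\int(1+L|\nu|)\,d|\kappa|\le e^{Cr\sqrt d}\,\|\Lambda\|^{1/2}\le e^{-rd^{0.6}}. \tag{B.6}$$

In particular, $\eta_j\le e^{-rd_j^{0.6}}$. From (B.2) and (B.6), by induction,

$$\int L|\nu|\,dP_j^\iota\le2^{j+1}-1\le d_j. \tag{B.7}$$

Let $\gamma_j=2^{-j}\int(\int m)\,d(P_j^1-P_j^0)$. By (a), $\int|m|\le\pi2^{j+1}$ at level $j$. Hence (B.2) implies $|\gamma_{j+1}-\gamma_j|\le8\pi\eta_j$. On the other hand,

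$$\gamma_0=p\int h_0\ge e^{-Cr\sqrt{d_0}}.$$

For large $d_0$, uniformly in $r\ge1$, we have $8\pi\sum_je^{-rd_j^{0.6}}\le\gamma_0/2$. Therefore

$$\gamma_j\ge\gamma_0/2. \tag{B.8}$$

### B.4 Conclusion

Convolve the image of (B.1) under $\mathsf S$ with $\mathsf U_{W_{j+1}}$. In the first summand, factor

$$\mathsf U_{W_{j+1}}=\mathsf U_{W'}*\mathsf U_{W_{j+1}\setminus W'}.$$

Replace $\mathsf U_{W'}*\mathsf S(P'^{\,1}-P'^{\,0})$ by $\mathsf S(\partial\Psi')$. The other factors are probability measures, so this costs at most $\mathsf e_j$. Then replace $\mathsf U_{W_{j+1}\setminus W'}$ by $\mathsf S(\mathcal E')$, using Lemma 4 and the bound on $\|\Psi_j\|$. Treating the second summand in the same way, we get

$$\big\|\mathsf U_{W_{j+1}}*\mathsf S(Q^1-Q^0)-\mathsf S(\partial\Gamma)\big\|\le2\mathsf e_j+e^{Cr\sqrt{d_j}-L}.$$

Lemma 4 also gives

$$\big\|\mathsf U_{W_{j+1}}*\mathsf S(\kappa)-\mathsf S(\Lambda)\big\|\le e^{Cr\sqrt{d_j}-L}.$$

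Since $\partial\Gamma*\mathcal D+\Lambda=\partial\Gamma^+*\mathcal D$, it follows from (B.2) that $\mathsf e_{j+1}\le2\mathsf e_j+2e^{Cr\sqrt{d_j}-L}$. Consequently,

$$\mathsf e_j\le e^{Cr\sqrt{d_j}-L}. \tag{B.9}$$

Now fix $d_0$, and stop at the first level $J$ with $rd_J^{0.8}\ge L$. If $r\le\alpha_0L$ and $\alpha_0$ is small, then $J\ge1$ and

$$d_J\le4(L/r)^{5/4},\qquad r\sqrt{d_J}\le2\alpha_0^{3/8}L.$$

All the applications of Lemma 4 are therefore valid. Take the objects of level $J$, and drop the coordinate $y$.

Property (i) is (a). For $u\notin W_J$, we have $|u-y|\ge d_J^{0.9}/4$, so (b) gives

$$|h(u)|\le e^{-r|u-y|^{0.9}/2}\le e^{-L}e^{-|u-y|^{0.9}/4}.$$

This proves (ii) for large $C_0$. Property (v) follows, for large $C_0$, from (B.8) and $2^J\ge d_J/2d_0$. Finally, for sufficiently small $\alpha_0$, we have $C_0\alpha_0\le1/100$, (iii) follows from (B.9), and (iv) follows from (B.4) and (B.7). □
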